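\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\title[A Rosenbrock theorem for Hermitian Markov parameters]{A Rosenbrock theorem for Hurwitz stable matrix polynomials with Hermitian Markov parameters}
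\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the inverse spectral problem for Hurwitz stable, column reduced matrix polynomials with Hermitian Markov parameters, the class certified by the positive definiteness of two rectangular block Hankel matrices. For arbitrary prescribed column degrees, we determine all the elementary divisors and sign characteristics that can occur together. The answer is a counterpart of Rosenbrock's control structure theorem in which ranks are replaced by inertias, and one majorization by two. Every admissible structure is attained with real coefficients, and can be assigned by feedback to any column reduced system with these column degrees. For monic polynomials we eliminate the signs and obtain explicit inequalities on the elementary divisors alone.
\end{abstract}

\maketitle

\section{Introduction}\label{SecIntro}

Let
\[
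F(\lambda)=F_0\lambda^n+F_1\lambda^{n-1}+\cdots+F_n
\]
be a $p\times p$ complex matrix polynomial whose determinant does not vanish identically. It describes the system $F(d/dt)y=u$, which is differential-algebraic when $F_0$ is singular. The free motions of this system decay exactly when $F$ is Hurwitz stable, that is, when the zeros of $\det F$ lie in the open left half-plane. Their precise form is governed by the elementary divisors of $F$.

For a real scalar polynomial, Hurwitz stability amounts to the positivity of two Hankel matrices of Markov parameters \cite[Chapter XV]{Gan}. Choque-Rivero \cite{CR15,CR25} studied the corresponding matrix polynomials through continued fractions, and Zhan and Dyachenko \cite{XD} proved the criterion for monic matrix polynomials with Hermitian Markov parameters. Ni, Hu and Zhan \cite{NHZ} removed the monic assumption. They split each column of a column reduced $F$ according to the parity of its degree $d_j$ and, for Hermitian Markov parameters, characterized stability by the positive definiteness of two rectangular block Hankel matrices $\mathbf H_0$ and $\mathbf H_1$. These have orders $\sum_j\lceil d_j/2\rceil$ and $\sum_j\lfloor d_j/2\rfloor$. Eigenvalues on the imaginary axis were subsequently treated in \cite{ZNKH}. Extending the terminology of \cite{CR15}, we say that $F$ is of \emph{Hurwitz type} if it is column reduced, Hurwitz stable, and has Hermitian Markov parameters.

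The Hermitian condition is restrictive, and it is proposed in \cite[Remark 4.12 and Example 4.15]{NHZ} to enforce it by feedback. State feedback leaves the column degrees unchanged. The reach of the theory therefore depends on an inverse problem: \emph{which spectral structures belong to Hurwitz-type polynomials with given column degrees?} Without the Hermitian condition the answer is Rosenbrock's theorem \cite{Ros,Kai}. A matrix $A$ of order $\sum_jd_j$ has the elementary divisors of a column reduced polynomial with column degrees $d=(d_1,\ldots,d_p)$ if and only if the degrees of its invariant polynomials majorize $d$. Equivalently, with $x_+=\max\{x,0\}$,
\begin{equation}\label{Rosenbrock}
\operatorname{rank}\varphi(A)\ge\sum_{j=1}^p(d_j-\deg\varphi)_+
\end{equation}
for all polynomials $\varphi\neq0$. This does not suffice in the present setting. For instance, the elementary divisors $(\lambda+1)^3$, $\lambda+1$ satisfy \eqref{Rosenbrock} for $d=(2,2)$, but no Hurwitz-type polynomial with these column degrees has them.

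Several neighbouring results are known. Hurwitz-type polynomials correspond to a class of passive reciprocal systems, whose realizations and internal signature are well understood \cite{Wil,BA,Hug}. Veseli\'c \cite{Ves} solved the inverse problem for vibrating systems with damping of rank one. For symmetric quadratic polynomials, Lancaster and Zaballa \cite{LZ} related the sign characteristic to the definiteness of the leading and trailing coefficients. Dorschky, Reis and Voigt \cite{DRV} used such sign conditions to recover second-order models, whose damping matrix need not be semidefinite. These two papers concentrate on semisimple eigenvalues. We know of no earlier solution for general column degrees, or for monic polynomials of general degree.

This paper solves the problem for all column degrees and all Jordan structures. To a Hurwitz-type polynomial we attach a matrix $A$ and a nonsingular Hermitian matrix $H$ with $HA=A^*H$. The pair $(A,H)$ records the elementary divisors, together with a sign for each real one. Let $\pi(\cdot)$ denote the number of positive eigenvalues. Theorem \ref{ThmMain} states that a pair of order $\sum_jd_j$ with stable $A$ occurs for the column degrees $d$ if and only if
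\begin{equation}\label{MainIneq}
\pi\big(H\varphi(A)\big)\ge\sum_{j=1}^p\Big\lceil\frac{(d_j-k)_+}{2}\Big\rceil
\end{equation}
for every $k\geq0$ and every real polynomial $\varphi$ of degree $k$ with leading coefficient $(-1)^k$. The theorem also turns \eqref{MainIneq} into a finite test. An insertion rule either rejects $(A,H)$ or produces a sequence of integers $e$, which takes the place of the degrees of the invariant polynomials. The admissible $d$ are then those for which $\lceil e/2\rceil$ majorizes $\lceil d/2\rceil$ and $\lfloor e/2\rfloor$ majorizes $\lfloor d/2\rfloor$. Thus there is one majorization for each of $\mathbf H_0$ and $\mathbf H_1$.

As a consequence we determine what the feedback design of \cite{NHZ} can achieve (Corollary \ref{CorFeedback}). If only the elementary divisors are prescribed, one has in general to run through the finitely many choices of signs. For monic polynomials we carry out this elimination in closed form (Theorem \ref{ThmMonic}). Degree two yields the Jordan structures of vibrating systems with positive definite mass, damping and stiffness (Corollary \ref{CorQuadratic}).

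The difficulty in proving sufficiency is that diagonal polynomials do not attain even the extreme cases (Example \ref{ExNondiagonal}). We construct a diagonal polynomial whose spectral structure and column degrees are both degenerations of the desired ones. We then show that these two data can be perturbed independently (Proposition \ref{ProOpen}). This step uses the implicit function theorem and gives no closed formula for the coefficients.

Section \ref{SecPre} fixes the notation and defines the pair $(A,H)$. Section \ref{SecTools} contains the realization and perturbation results. In Subsection \ref{SubConstruction} we construct the sequence $e$, and in Subsection \ref{SubCriterion} we prove the criterion and give its consequences and two examples. A combinatorial lemma is proved in Appendix \ref{SecApp}.

\section{Preliminaries}\label{SecPre}

We write $\N_0$ for the nonnegative integers, and $\pi(M)$, $\nu(M)$ for the numbers of positive and negative eigenvalues of a Hermitian matrix $M$. A matrix is called stable if its eigenvalues lie in the open left half-plane. For a rational matrix $R$, put $R^\vee(\lambda)=R(\bar\lambda)^*$. Elementary divisors always refer to finite eigenvalues. For finitely supported sequences $x,y$ in $\N_0$, we say that $y$ \emph{majorizes} $x$ if $\sum_j(x_j-l)_+\le\sum_j(y_j-l)_+$ for all $l\in\N_0$, with equality for $l=0$. Rounding of sequences is entrywise.

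Let $F\in\C[\lambda]^{p\times p}$ have column degrees $d\in\N_0^p$, and let $N=\sum_jd_j$. The $j$th column of the matrix $F_{\rm hcdc}$ is the coefficient of $\lambda^{d_j}$ in the $j$th column of $F$. We assume that $F$ is \emph{column reduced}, that is, $F_{\rm hcdc}$ is nonsingular, or equivalently $\deg\det F=N$. Following \cite{NHZ}, write
\[
F=D+S,
\]
where the $j$th column of $D$ collects the terms whose exponents have the parity of $d_j$. Then $D$ is column reduced, and
\begin{equation}\label{Reflection}
F(-\lambda)\diag\big((-1)^{d_1},\ldots,(-1)^{d_p}\big)=D(\lambda)-S(\lambda).
\end{equation}
The rational matrix $Z=SD^{-1}$ is strictly proper and odd. Its expansion
\[
Z(\lambda)=\sum_{k=0}^\infty(-1)^k\mathbf s_k\lambda^{-2k-1}
\]
defines the \emph{Markov parameters} $\mathbf s_k$ of $F$. Thus $F$ is of Hurwitz type if it is Hurwitz stable and $Z^\vee=Z$. By \cite[Proposition 4.5 and Theorem 4.9]{NHZ}, these are the polynomials that pass the test of that paper, once $F_{\rm hcdc}$ has been made upper triangular by a unitary left factor.

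We use the following facts from realization theory \cite[Chapter 6]{Kai}. Let $(A,B)\in\C^{N\times N}\times\C^{N\times p}$ be controllable, and let $\K_k=\ran[B,AB,\ldots,A^{k-1}B]$, with $\K_0=\{0\}$. The \emph{indices} $d\in\N_0^p$ of $(A,B)$ are defined, up to order, by
\[
\dim\K_k=\sum_j\min\{d_j,k\}.
\]
The spaces $\K_k$ do not change under feedback $A\mapsto A+BK$. The vector polynomials $f=\sum_kf_k\lambda^k$ with $\sum_kA^kBf_k=0$ are those for which $(\lambda I-A)^{-1}Bf$ is a polynomial. They form a module $\mathcal M(A,B)$. It has a column reduced basis matrix, and any such matrix has column degrees $d$ and the elementary divisors of $A$. A $p\times p$ matrix with columns in $\mathcal M(A,B)$ is a basis if and only if its determinant has degree $N$. If $C(\lambda I-A)^{-1}B$ is a minimal realization, the denominator of any right coprime fraction for it is a basis of $\mathcal M(A,B)$. The same facts hold over $\R$.

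A \emph{Hermitian pair} $(A,H)$ consists of square matrices such that $H=H^*$ is nonsingular and $HA=A^*H$. It is \emph{equivalent} to $(T^{-1}AT,T^*HT)$ for every nonsingular $T$. Let $\mathcal N_m$ be the upper triangular nilpotent Jordan block of order $m$, and let $E_m$ be the reversal matrix. By \cite[Theorems 5.1.1 and 6.1.5]{GLR}, every Hermitian pair is equivalent to a direct sum, unique up to order, of blocks
\begin{gather}
(tI-\mathcal N_m,\ \varepsilon E_m),\qquad t\in\R,\ \varepsilon=\pm1,\label{RealBlock}\\
\big((zI+\mathcal N_m)\oplus(\bar zI+\mathcal N_m),\ E_{2m}\big),\qquad \operatorname{Im}z>0.\label{NonrealBlock}
\end{gather}
Moreover, two equivalent real pairs are equivalent by a real $T$. The signs $\varepsilon$ form the \emph{sign characteristic}. Our normalization differs from that of \cite{GLR} by the factor $(-1)^{m-1}$.

A \emph{signed diagram} $\Y$ is a finite multiset of rows $(m,\varepsilon)$. Such a row consists of $m$ boxes with alternating signs, the first sign being $\varepsilon$. Rows of length zero are ignored. The blocks \eqref{RealBlock} of a pair at an eigenvalue $t$ form a signed diagram $\Y_t$. Let $\rho_k^\eta(\Y)$ be the number of boxes of sign $\eta$ that remain when the last $k$ boxes of each row are deleted. Let $c_i^\eta$ be the number of rows whose $i$th box has sign $\eta$, that is, the number of such boxes in the $i$th column. Deleting the first $k$ boxes instead of the last gives
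\begin{equation}\label{Columns}
\rho_k^\eta(\Y)=\sum_{i>k}c_i^{(-1)^k\eta},\qquad\text{and clearly}\quad c_{i+1}^{-\eta}\le c_i^\eta.
\end{equation}
We write $\X\preceq\Y$ if $\rho_k^\pm(\X)\le\rho_k^\pm(\Y)$ for all $k\in\N_0$, with equality for $k=0$.

A finitely supported sequence $d$ in $\N_0$ is identified with the diagram whose rows are $(d_j,+)$. For it we put
\[
\rho_k(d):=\rho_k^+(d)=\sum_j\Big\lceil\frac{(d_j-k)_+}2\Big\rceil,\qquad\text{so that}\quad\rho_k^-(d)=\rho_{k+1}(d).
\]
Since $\rho_{2l}(d)=\sum_j(\lceil d_j/2\rceil-l)_+$ and $\rho_{2l+1}(d)=\sum_j(\lfloor d_j/2\rfloor-l)_+$, we have
\begin{equation}\label{TwoMaj}
d\preceq e\iff\lceil e/2\rceil\text{ majorizes }\lceil d/2\rceil\ \text{ and }\ \lfloor e/2\rfloor\text{ majorizes }\lfloor d/2\rfloor.
\end{equation}

Let $\Phi_k$ be the set of real polynomials of degree $k$ with leading coefficient $(-1)^k$.

\begin{lemma}\label{LemInertia}
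Let $(A,H)$ be a Hermitian pair and $\varphi\ne0$ a real polynomial. Then $\pi(H\varphi(A))$ is the sum of the following contributions:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\rho_l^\eta(\Y_t)$ for each real eigenvalue $t$, where $\varphi=(t-\lambda)^l\psi$, $\psi(t)\ne0$, and $\eta$ is the sign of $\psi(t)$;
\item $(m-l)_+$ for each block \eqref{NonrealBlock}, where $l$ is the order of vanishing of $\varphi$ at $z$.
\end{enumerate}
In particular, $\pi(H\varphi(A))$ does not change if $\varphi$ is multiplied by a real polynomial that is positive at the real eigenvalues of $A$ and nonzero at the others.
\end{lemma}

\begin{proof}
For a block \eqref{RealBlock} we have $\psi(tI-\mathcal N_m)=\eta\,\omega(\mathcal N_m)^2$ with a real polynomial $\omega$ such that $\omega(0)\ne0$. Hence $H\varphi(A)$ is congruent to $\varepsilon\eta E_m\mathcal N_m^l$. This is $0_l\oplus\varepsilon\eta E_{m-l}$ if $l<m$, and zero otherwise, which gives (i). For a block \eqref{NonrealBlock}, the matrix $H\varphi(A)$ has zero diagonal blocks and an off-diagonal block of rank $(m-l)_+$, which gives (ii).
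\end{proof}

Let $G=G^\vee$ be strictly proper, with a minimal realization $C(\lambda I-A)^{-1}B$. The state space isomorphism theorem gives a unique $H$ with $HA=A^*H$ and $C=B^*H$, and this $H$ is Hermitian and nonsingular. We call $(A,H)$ the \emph{pair of $G$}. It is determined up to equivalence.

Now let $F$ be of Hurwitz type. Then $G=SF^{-1}=Z(I+Z)^{-1}$ satisfies $G^\vee=G$. The fraction $SF^{-1}$ is right coprime. Indeed, if $F(\mu)x=S(\mu)x=0$ with $x\ne0$, then by \eqref{Reflection} both $\mu$ and $-\mu$ are eigenvalues of $F$, contrary to stability. We call the equivalence class of the pair of $G$ the \emph{spectral type} of $F$. For this pair, $A$ has order $N$ and the elementary divisors of $F$, and $(A,B)$ has indices $d$. So the spectral type consists of the elementary divisors of $F$ and a sign for each real one.

\section{Signed diagrams and lossless pairs}\label{SecTools}

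This section shows how spectral types and column degrees can be changed by small perturbations. The order $\preceq$ is known from the closures of nilpotent orbits \cite{Djo,Ohta}, and the next two statements are versions of the results there. We include proofs because we need them for real symmetric $H$.

\begin{lemma}\label{LemExchange}
If $\X\preceq\Y$, then $\X$ is reached from $\Y$ by a finite chain of diagrams, decreasing for $\preceq$, in which each step replaces two rows as follows:
\begin{equation}\label{Exchange}
(m+r+s,\varepsilon),\ (m,(-1)^s\varepsilon)\ \longrightarrow\ (m+s,\varepsilon),\ (m+r,(-1)^s\varepsilon),
\end{equation}
where $m\ge0$ and $r,s\ge1$.
\end{lemma}

The proof is given in Appendix \ref{SecApp}.

\begin{proposition}\label{ProClosure}
Let $(A,H)$ be a real Hermitian pair with a single eigenvalue $t\in\R$ and diagram $\X$, and let $\X\preceq\Y$. Then $A$ is a limit of real matrices $A'$ such that $(A',H)$ is a Hermitian pair with the single eigenvalue $t$ and diagram $\Y$.
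\end{proposition}

\begin{proof}
The assertion is transitive and compatible with direct sums. By Lemma \ref{LemExchange} we may assume that $\Y$ and $\X$ are the two sides of \eqref{Exchange}. Replacing $H$ by $-H$ if necessary, we may take $\varepsilon=1$. It suffices to find a continuous family of real pairs $(A_\tau,H_\tau)$ with the single eigenvalue $t$, whose diagram is $\X$ for $\tau=0$ and $\Y$ for small $\tau\ne0$. Indeed, $H_\tau$ can then be carried to $H_0$ by a congruence that tends to the identity.

Let $W(x)$ be a real symmetric $2\times2$ matrix of Laurent polynomials. Equip $\R[[x]]^2$ with the form $[f,g]=\operatorname{Res}_{x=0}g^TWf$ and factor out its radical. Multiplication by $t-x$ on the quotient gives a real Hermitian pair. Its class does not change when $W$ is replaced by $U^TWU$ with $U$ invertible over $\R[[x]]$. For $W=\diag(\varepsilon_1x^{-m_1},\varepsilon_2x^{-m_2})$ its rows are $(m_1,\varepsilon_1)$ and $(m_2,\varepsilon_2)$.

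We take $W=x^{-m-r-s}L_\tau$, where $L_\tau$ is
\[
\begin{bmatrix}(-x)^s+\tau^2&\tau x^{r/2}\\ \tau x^{r/2}&x^r\end{bmatrix},\quad
\begin{bmatrix}x^r+\tau^2&\tau x^{s/2}\\ \tau x^{s/2}&x^s\end{bmatrix}\quad\text{or}\quad
\begin{bmatrix}w+\tau^2&x^{(r+s)/2}\\ x^{(r+s)/2}&0\end{bmatrix},
\]
according as $r$ is even, $r$ is odd and $s$ is even, or both are odd. In the last case $w=x^r$ if $r\le s$, and $w=-x^s$ otherwise. In all cases $\det L_\tau=(-1)^sx^{r+s}$, and $L_0$ is congruent over $\R[[x]]$ to $\diag(x^r,(-x)^s)$. This gives the diagram $\X$. For $\tau\ne0$ the $(1,1)$ entry is the square of a unit, so $L_\tau$ is congruent to $\diag(1,(-1)^sx^{r+s})$. This gives $\Y$.

The quotient has dimension $2m+r+s$ for every $\tau$. Fix vectors $f_i$ that give a basis for $\tau=0$. The matrices $([f_j,f_i])$ and $([xf_j,f_i])$ are continuous in $\tau$. So the first remains nonsingular for small $\tau$, the $f_i$ remain a basis, and the pair is continuous in this basis.
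\end{proof}

Let $\Sigma=\diag(I,-I)$ be a signature matrix of order $N$, and let $V_0$ and $V_1$ be its eigenspaces for $1$ and $-1$. Subscripts of $V$ are read modulo $2$. A matrix is \emph{even} if it commutes with $\Sigma$, and \emph{odd} if it anticommutes with $\Sigma$. We call $(J,B)\in\C^{N\times N}\times\C^{N\times p}$ a \emph{graded pair} if $J$ is odd and $\Sigma B=B$. We call it a \emph{lossless pair} if moreover $J^*=-J$. In that case $(J-BB^*,\Sigma)$ is a Hermitian pair.

For a controllable graded pair we have $\ran J^kB\subseteq V_k$. Hence $\mathcal M(J,B)$ contains the even and odd parts of each of its elements. Take a column reduced basis, and keep in each column only the terms whose exponents have the parity of its degree. The result is again a column reduced basis $D$, which we call a \emph{parity basis}. It can be taken real if $(J,B)$ is real.

The next result adapts the internally passive and reciprocal realizations of Willems \cite{Wil} and keeps track of the column degrees.

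\begin{proposition}\label{ProLossless}
The spectral types of the Hurwitz-type polynomials with column degrees $d$ are exactly the classes of the pairs $(J-BB^*,\Sigma)$, where $(J,B)$ is a controllable lossless pair with indices $d$. A real polynomial yields a real lossless pair, and conversely.
\end{proposition}

\begin{proof}
Let $F$ be of Hurwitz type, and let $G=SF^{-1}=C(\lambda I-A)^{-1}B$ be a minimal realization with $C=B^*H$. Put $J=A+BC$. Then $HJ=J^*H$, the pair $(J,B)$ has indices $d$, and
\[
Z=G(I-G)^{-1}=B^*H(\lambda I-J)^{-1}B.
\]
As $Z$ is odd, $B^*HJ^kB=0$ for odd $k$. The spaces $V_0=\sum_i\ran J^{2i}B$ and $V_1=\sum_i\ran J^{2i+1}B$ are therefore $H$-orthogonal. They span $\C^N$ and $H$ is nonsingular, so their sum is direct.

Let $\Sigma$ act as $(-1)^i$ on $V_i$. Then $\Sigma J=-J\Sigma$ and $\Sigma B=B$. The matrix $P=H\Sigma$ is Hermitian, with $PB=C^*$ and $PJ=-J^*P$. Hence
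\[
PA+A^*P=-2C^*C.
\]
Since $A$ is stable and $(C,A)$ is observable, $P$ is positive definite. In $P$-orthonormal bases of $V_0$ and $V_1$ we get $H=\Sigma=\diag(I,-I)$, $C=B^*$ and $J^*=-J$.

Conversely, let $(J,B)$ be controllable and lossless with indices $d$, and put $A=J-BB^*$. This matrix is stable, because $A+A^*=-2BB^*$ and $(A,B)$ is controllable. Let $D=\sum_kD_k\lambda^k$ be a parity basis, and set
\begin{equation}\label{StatePolynomial}
X(\lambda)=(\lambda I-J)^{-1}BD(\lambda)=\sum_k\sum_{i=0}^{k-1}\lambda^{k-1-i}J^iBD_k,\qquad S=B^*X.
\end{equation}
Since $B^*J^iB=0$ for odd $i$, the exponents in the $j$th column of $S$ are less than $d_j$ and of the opposite parity. So $F=D+S$ is column reduced with column degrees $d$, and $D+S$ is its splitting. Its Markov parameters $(-1)^kB^*J^{2k}B$ are Hermitian.

Finally, $(\lambda I-A)X=BF$. Thus $F$ is a basis of $\mathcal M(A,B)$ and is Hurwitz stable, and $SF^{-1}=B^*\Sigma(\lambda I-A)^{-1}B$. This realization has order $N$ and is therefore minimal. Both constructions can be carried out over $\R$.
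\end{proof}

For unstructured pairs, the change of the indices under small perturbations is described by majorization \cite{GHZ}. We need a graded version.

\begin{proposition}\label{ProIndices}
Let $d\in\N_0^p$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Every diagram $\Y\succeq d$ has at most $p$ rows, and they all begin with $+$.
\item A real controllable graded pair with $p$ inputs and indices $e\succeq d$ is a limit of real controllable graded pairs with indices $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{Columns}, the number of rows beginning with $\eta$ is $\rho_0^\eta-\rho_1^{-\eta}$. This number is no larger for $\Y$ than for $d$, which proves (i).

It follows that the chain from $e$ to $d$ in Lemma \ref{LemExchange} consists of elements of $\N_0^p$, and that $s$ is even at each step. Such a step moves $\min\{r,s\}$ units from the entry $m+r+s$ to the entry $m$. We can move them two at a time if $r$ is even, and one at a time if $r$ is odd. So it suffices to treat a change
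\[
(e_i,e_j)=(a,b)\ \longrightarrow\ (a-c,b+c),\qquad c\in\{1,2\},\quad c\equiv a-b\pmod2,\quad a-c\ge b+c.
\]

Let $D$ be a parity basis, and define $X$ as in \eqref{StatePolynomial}. Write their $l$th columns as $\sum_{k=0}^{e_l}u_{lk}\lambda^{e_l-k}$ and $\sum_{k=1}^{e_l}x_{lk}\lambda^{e_l-k}$. Then $u_{lk}=0$ for odd $k$, and with $x_{l,e_l+1}=0$ we have
\[
x_{l1}=Bu_{l0},\qquad x_{l,k+1}=Jx_{lk}+Bu_{lk}\quad(1\le k\le e_l).
\]
In particular $x_{lk}\in V_{k-1}$. The $u_{l0}$ form a basis of $\R^p$. So the span of the $N$ vectors $x_{lk}$ contains $\ran B$ and is $J$-invariant, and these vectors form a basis of $\R^N$.

The feedback defined by $Kx_{lk}=u_{lk}$ vanishes on $V_0$. This feedback, and a change of basis in $\R^p$, are homeomorphisms of the space of graded pairs that preserve indices. We may therefore assume that $Jx_{lk}=x_{l,k+1}$ and that the $l$th column of $B$ is $x_{l1}$.

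Now redefine $Jx_{jb}$, or the $j$th column of $B$ if $b=0$, to be $\tau x_{i,a-c+1}$. The pair remains graded because $a-c\equiv b\pmod2$. For $\tau\ne0$ the chains $i$ and $j$ together contribute $\min\{k,a-c\}+\min\{k,b+c\}$ to $\dim\K_k$. This is the required change of indices, and we let $\tau\to0$.
\end{proof}

The perturbation just constructed need not be lossless, and it takes no account of the spectrum. The following result repairs both defects.

\begin{proposition}\label{ProOpen}
Let $(J,B)$ be a real controllable lossless pair, and let $A=J-BB^T$. Let $(J',B')$ be a real graded pair sufficiently close to $(J,B)$. Let $A'$ be a real matrix sufficiently close to $A$ such that $\Sigma A'$ is symmetric. Then there is a real controllable lossless pair $(J_1,B_1)$ with the indices of $(J',B')$ such that $(J_1-B_1B_1^T,\Sigma)$ is equivalent to $(A',\Sigma)$.
\end{proposition}

\begin{proof}
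All matrices in this proof are real. Let $\mathscr G$ be the vector space of graded pairs, and let $\mathscr A=\{M:M^T=\Sigma M\Sigma\}$. Consider the smooth map
\[
\Psi(T,K,U,J_1,B_1)=\big(T(J_1+B_1K)T^{-1},\ TB_1,\ U(J_1-B_1B_1^T)U^{-1}\big)\in\mathscr G\times\mathscr A,
\]
where $T$ is even and nonsingular, $K\Sigma=-K$, $U^T\Sigma U=\Sigma$, and $(J_1,B_1)$ is lossless. It suffices to prove that its differential at $(I,0,I,J,B)$ is onto. Then $(J',B',A')$ lies in the image of $\Psi$, and any preimage gives the desired pair.

Every linear functional on $\mathscr G\times\mathscr A$ has the form
\[
(\dot J,\dot B,\dot A)\mapsto\tr(Y\dot J)+\tr(y\dot B)-\tr(X\dot A),\qquad Y\text{ odd},\quad y\Sigma=y,\quad X\in\mathscr A.
\]
Write $X=X_0+X_1$, where $X_0$ is even and symmetric and $X_1$ is odd and skew-symmetric. Suppose that the functional annihilates the range of the differential. Varying $K$, $T$ and $U$ in turn gives
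\begin{equation}\label{Ann1}
YB=0,\qquad JY-YJ+By=0,\qquad AX-XA=0.
\end{equation}
Here we use that, in each case, the transpose of the left-hand side is an admissible variation. Varying $J_1$ and $B_1$ gives
\begin{equation}\label{Ann2}
X_1=\tfrac12(Y-Y^T),\qquad y=-2B^TX_0.
\end{equation}
The odd part of the equation $XA=AX$ now reads
\begin{equation}\label{Ann3}
X_0J-JX_0=X_1BB^T-BB^TX_1=-\tfrac12\big(Y^TBB^T+BB^TY\big).
\end{equation}

Multiply \eqref{Ann3} on the left by $Y$ and take traces. By \eqref{Ann1} and \eqref{Ann2}, the left-hand side becomes
\[
\tr\big((JY-YJ)X_0\big)=-\tr(ByX_0)=2\|X_0B\|^2,
\]
where the norm is the Frobenius norm. As $YB=0$, the right-hand side becomes $-\frac12\|Y^TB\|^2$. Hence $X_0B=0$ and $y=0$. So $Y$ commutes with $J$ and annihilates $B$, and controllability gives $Y=0$. Then $X_1=0$, and by \eqref{Ann3} the same argument applies to $X_0$. Thus the functional is zero.
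\end{proof}

\section{Spectral types and column degrees of Hurwitz-type matrix polynomials}\label{SecMain}

We first associate a sequence of integers with a Hermitian pair. We then show that it governs the possible column degrees.

\subsection{Construction of the extremal degrees}\label{SubConstruction}

Let $e=(e_1,e_2,\ldots)$ be a finitely supported sequence in $\N_0$. To \emph{insert a column} with $c^+$ positive and $c^-$ negative boxes, add $1$ simultaneously to the $c^+$ largest even entries of $e$, zeros included, and to the $c^-$ largest odd entries. Ties are broken in favour of the smaller subscript. The operation is defined if $e$ has at least $c^-$ odd entries.

For a signed diagram $\Y$, let $e*\Y$ be the result of inserting its columns from first to last. Since $c_{i+1}^-\le c_i^+$, this is defined if and only if $e$ has at least $c_1^-$ odd entries. The rule is modelled on generic extensions of nilpotent representations of a cyclic quiver (see \cite{DD}), but we use nothing from that theory.

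Let $(A,H)$ be a Hermitian pair with distinct real eigenvalues $t_1<\cdots<t_h$, where $h\ge0$.
\begin{enumerate}[label=\textbf{Step \arabic*},align=left,leftmargin=*]
\item\label{step1} For each eigenvalue $z$ with $\operatorname{Im}z>0$, list the sizes of its Jordan blocks as $m_1(z)\ge m_2(z)\ge\cdots$, followed by zeros. Put $e_j^{(0)}=2\sum_zm_j(z)$.
\item\label{step2} For $i=1,\ldots,h$, put $e^{(i)}=e^{(i-1)}*\Y_{t_i}$.
\end{enumerate}
If all insertions are defined, we call $e(A,H):=e^{(h)}$ the \emph{extremal degrees} of $(A,H)$.

Let $(A_i,H_i)$ be the sum of the blocks that belong to the nonreal eigenvalues and to $t_1,\ldots,t_i$. A positive box is appended to a row of even length, and a negative box to a row of odd length. So the boxes keep their signs when $e^{(i)}$ is viewed as a diagram, and
\begin{equation}\label{Signature}
\rho_0(e^{(i)})=\pi(H_i),\qquad\rho_1(e^{(i)})=\nu(H_i).
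\end{equation}
In particular, $e^{(i)}$ has $\pi(H_i)-\nu(H_i)$ odd entries.

\begin{lemma}\label{LemInsertion}
Suppose that $e'=e*\Y$ is defined.
\begin{enumerate}[label={\rm(\roman*)}]
\item The diagram $\X$ with rows $(e_j'-e_j,(-1)^{e_j})$ satisfies $\X\preceq\Y$.
\item For each $k\in\N_0$ there is $l\in\{0,\ldots,k\}$ with
$\rho_k(e')\ge\rho_{k-l}(e)+\rho_l^{(-1)^{k-l}}(\Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The boxes received by the $j$th entry form the $j$th row of $\X$, with their original signs. Each entry receives at most one box from each column. So a box from column $i$ of $\Y$ lands in one of the first $i$ columns of $\X$, and (i) follows from \eqref{Columns}.

Adding $1$ to $e_j$ increases $\rho_k(e)$ exactly when $e_j\ge k$ and $e_j\equiv k\pmod2$. With the convention $\rho_{-1}=\infty$, there are $\rho_{k-1}(e)-\rho_k(e)$ such entries. If $\hat e$ results from inserting the first column of $\Y$, we therefore have
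\begin{equation}\label{Recurrence}
\rho_k(\hat e)=\min\big\{\rho_k(e)+c_1^{(-1)^k},\ \rho_{k-1}(e)\big\}.
\end{equation}

Put $\kappa=(-1)^k$. By \eqref{Columns}, the inequality in (ii) reads
\begin{equation}\label{Goal}
\rho_k(e')\ge\rho_{k-l}(e)+\sum_{i>l}c_i^\kappa.
\end{equation}
We use induction on the number of columns, the empty diagram being trivial. Applied to $\hat e$ and the remaining columns, the hypothesis gives $l\le k$ with
\[
\rho_k(e')\ge\rho_{k-l}(\hat e)+\sum_{i>l+1}c_i^\kappa.
\]
By \eqref{Recurrence} there are two cases. If $\rho_{k-l}(\hat e)=\rho_{k-l-1}(e)$, then $l<k$ and \eqref{Goal} holds with $l+1$ in place of $l$. Otherwise
\[
\rho_{k-l}(\hat e)=\rho_{k-l}(e)+c_1^{(-1)^l\kappa}\ge\rho_{k-l}(e)+c_{l+1}^\kappa,
\]
and \eqref{Goal} holds as it stands.
\end{proof}

Fix a real number $t_0$ smaller than all real eigenvalues of $A$.

\begin{proposition}\label{ProWitness}
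If $e^{(i)}$ is defined, then for each $k\in\N_0$ there is $\varphi\in\Phi_k$, with no real zero greater than $t_i$, such that
$\pi(H_i\varphi(A_i))\le\rho_k(e^{(i)})$.
\end{proposition}

\begin{proof}
Let $i=0$, $x_j=\sum_zm_j(z)$ and $l=\lfloor k/2\rfloor$. Then $\rho_k(e^{(0)})=\sum_j(x_j-l)_+$. If $l\ge x_1$, put $l_z=m_1(z)$. Otherwise $x_{r+1}\le l<x_r$ for some $r$, and we choose integers $l_z$ with $m_{r+1}(z)\le l_z\le m_r(z)$ and $\sum_zl_z=l$. In both cases
\[
\sum_z\sum_j(m_j(z)-l_z)_+=\sum_j(x_j-l)_+.
\]
By Lemma \ref{LemInertia}, we may take
\[
\varphi=(t_0-\lambda)^{k-2\sum_zl_z}\prod_z\big((\lambda-z)(\lambda-\bar z)\big)^{l_z}.
\]

For $i\ge1$, choose $l$ by applying Lemma \ref{LemInsertion}(ii) to $e^{(i-1)}*\Y_{t_i}$. Let $\psi\in\Phi_{k-l}$ be given by induction for $i-1$, and put $\varphi=(t_i-\lambda)^l\psi$. The first factor is positive at $t_1,\ldots,t_{i-1}$, and $\psi(t_i)$ has sign $(-1)^{k-l}$. Lemma \ref{LemInertia} yields
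\[
\pi(H_i\varphi(A_i))=\pi(H_{i-1}\psi(A_{i-1}))+\rho_l^{(-1)^{k-l}}(\Y_{t_i})\le\rho_k(e^{(i)}).\qedhere
\]
\end{proof}

\subsection{Realizability criterion}\label{SubCriterion}

\begin{theorem}\label{ThmMain}
Let $d\in\N_0^p$ with $N=\sum_jd_j\ge1$, and let $(A,H)$ be a Hermitian pair of order $N$ with $A$ stable. The following statements are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item There is a Hurwitz-type polynomial $F\in\C[\lambda]^{p\times p}$ with column degrees $d$ and spectral type $(A,H)$.
\item For all $k\in\N_0$ and $\varphi\in\Phi_k$,
\[
\pi\big(H\varphi(A)\big)\ge\sum_{j=1}^p\Big\lceil\frac{(d_j-k)_+}2\Big\rceil.
\]
\item The extremal degrees $e=e(A,H)$ are defined, $\lceil e/2\rceil$ majorizes $\lceil d/2\rceil$, and $\lfloor e/2\rfloor$ majorizes $\lfloor d/2\rfloor$.
\end{enumerate}
If they hold, $F$ can be chosen with real coefficients.
\end{theorem}

\begin{proof}
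\emph{The implication {\rm(i)}$\Rightarrow${\rm(ii)}.} By Proposition \ref{ProLossless} we may take $A=J-BB^*$ and $H=\Sigma$, where $(J,B)$ is a controllable lossless pair with indices $d$.

Factor $\varphi=\varphi_1\varphi_2$, where $\varphi_1\in\Phi_{k_1}$ has all its zeros in the open left half-plane and $\varphi_2\in\Phi_{k-k_1}$ has none there. Then $\varphi_2$ is positive on the negative axis, so $\pi(\Sigma\varphi(A))=\pi(\Sigma\varphi_1(A))$ by Lemma \ref{LemInertia}. Also $\rho_{k_1}(d)\ge\rho_k(d)$. We may thus assume that the monic polynomial $\psi=(-1)^k\varphi$ is Hurwitz stable.

The spaces $\K_i$ are $\Sigma$-invariant. The orthogonal difference $\K_i\ominus\K_{i-1}$ lies in $V_{i-1}$ and has dimension $\#\{j:d_j\ge i\}$. Summing over $i=k+1,k+3,\ldots$, we see that
\[
W=\K_k^\perp\cap V_k\quad\text{has dimension}\quad\rho_k(d).
\]
Let $0\ne x\in W$. Then $B^*J^ix=0$ for $i<k$, so $A^ix=J^ix$ for $i\le k$. Using $\Sigma A=A^*\Sigma$, $\Sigma\psi(-J)=\psi(J)\Sigma$ and $\Sigma x=(-1)^kx$, we obtain
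\[
x^*\Sigma\psi(-A)\varphi(A)x=(-1)^k\big(\psi(-J)x\big)^*\Sigma\psi(J)x=\|\psi(J)x\|^2.
\]
This is positive, because the eigenvalues of $J$ lie on the imaginary axis. The polynomial $\psi(-\lambda)$ has no zero in the left half-plane and is positive on the negative axis. By Lemma \ref{LemInertia},
\[
\pi(\Sigma\varphi(A))=\pi\big(\Sigma\psi(-A)\varphi(A)\big)\ge\dim W=\rho_k(d).
\]

\emph{The implication {\rm(ii)}$\Rightarrow${\rm(iii)}.} The choices $\varphi=1$ and $\varphi=t_0-\lambda$ give $\pi(H)\ge\rho_0(d)$ and $\nu(H)\ge\rho_1(d)$. Both are equalities, since $\rho_0(d)+\rho_1(d)=N$.

Suppose that $e^{(i-1)}$ is defined, and let $c_1^-$ refer to $\Y_{t_i}$. By \eqref{Columns}, $\rho_1^+(\Y_{t_i})=\rho_0^-(\Y_{t_i})-c_1^-$. For $\varphi=t_i-\lambda$, statement (ii) and Lemma \ref{LemInertia} give
\begin{align*}
\nu(H)\le\pi\big(H(t_iI-A)\big)&=\pi(H_{i-1})+\rho_1^+(\Y_{t_i})+\sum_{r>i}\rho_0^-(\Y_{t_r})\\
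&=\nu(H)+\pi(H_{i-1})-\nu(H_{i-1})-c_1^-.
\end{align*}
So $e^{(i-1)}$ has at least $c_1^-$ odd entries, and $e^{(i)}$ is defined. Hence $e$ is defined. Proposition \ref{ProWitness} and (ii) give $\rho_k(d)\le\rho_k(e)$ for all $k$, with equality for $k=0,1$ by \eqref{Signature}. Thus $d\preceq e$, which is (iii) by \eqref{TwoMaj}.

\emph{The implication {\rm(iii)}$\Rightarrow${\rm(i)}, with real $F$.} By \eqref{TwoMaj} and Proposition \ref{ProIndices}(i), $e$ has at most $p$ nonzero entries. By the rule for ties they are among $e_1,\ldots,e_p$. Put $m_{ij}=e_j^{(i)}-e_j^{(i-1)}$ and
\[
f_j(\lambda)=\prod_z\big((\lambda-z)(\lambda-\bar z)\big)^{m_j(z)}\prod_{i=1}^h(\lambda-t_i)^{m_{ij}},\qquad j=1,\ldots,p.
\]
The polynomial $\widehat F=\diag(f_1,\ldots,f_p)$ is real and of Hurwitz type, with column degrees $e$. Its spectral type is the direct sum of those of the $f_j$, and its nonreal blocks are those of $(A,H)$.

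We compute the sign $\varepsilon$ of the block of $f_j$ at $t_i$ when $m=m_{ij}>0$. Let $S_j$ be the $j$th diagonal entry of the part $S$ of $\widehat F$. All coefficients of $f_j$ are positive, so $S_j(t_i)$ has sign $(-1)^{e_j-1}$. There are $e_j-e_j^{(i)}$ real zeros of $f_j$ to the right of $t_i$. Hence the coefficient of $(\lambda-t_i)^{-m}$ in $S_j/f_j$ has sign $(-1)^{e_j^{(i)}-1}$. For the block \eqref{RealBlock} with input vector $b$, the same coefficient is
\[
\varepsilon\,b^*E_m(-\mathcal N_m)^{m-1}b=\varepsilon(-1)^{m-1}|b_m|^2.
\]
It follows that $\varepsilon=(-1)^{e_j^{(i-1)}}$. By Lemma \ref{LemInsertion}(i), the diagram $\X_i$ of $\widehat F$ at $t_i$ therefore satisfies $\X_i\preceq\Y_{t_i}$.

Let $(J,B)$ be a real lossless pair for $\widehat F$, as in Proposition \ref{ProLossless}. Apply Proposition \ref{ProClosure} at each $t_i$. This gives real matrices $A'$, arbitrarily close to $J-BB^T$, such that $(A',\Sigma)$ is equivalent to $(A,H)$. By Proposition \ref{ProIndices}(ii), there are real graded pairs with indices $d$ arbitrarily close to $(J,B)$. Proposition \ref{ProOpen} now provides a real controllable lossless pair $(J_1,B_1)$ with indices $d$ such that $(J_1-B_1B_1^T,\Sigma)$ is equivalent to $(A,H)$. Proposition \ref{ProLossless} turns it into the required real polynomial.
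\end{proof}

\begin{remark}
Adding the inequalities in (ii) for $\varphi$ and for $(t_0-\lambda)\varphi$ gives Rosenbrock's inequality \eqref{Rosenbrock} for real $\varphi$. Statement (iii) shows that the positions of the eigenvalues within the left half-plane are irrelevant, as long as the block sizes, the signs and the order of the real eigenvalues are kept.
\end{remark}

\begin{corollary}\label{CorFeedback}
Let $P\in\C[\lambda]^{p\times p}$ be column reduced with column degrees $d\neq0$. Apply to $P(d/dt)y=u$ a feedback $u=-Q(d/dt)y$, where the $j$th column of $Q$ has degree less than $d_j$. The spectral types of the Hurwitz-type polynomials $P+Q$ obtained in this way are exactly those described in Theorem \ref{ThmMain}. If $P$ is real, $Q$ can be chosen real.
\end{corollary}

\begin{proof}
The polynomials $P+Q$ are those with column degrees $d$ and with the same highest column degree coefficient matrix as $P$. So we only have to adjust $F_{\rm hcdc}$ in Theorem \ref{ThmMain}. Assume that $d_1\le\cdots\le d_p$, and let $\Lambda=\diag(\lambda^{d_1},\ldots,\lambda^{d_p})$. Two QR decompositions give a unitary $U$ and a nonsingular upper triangular $T$ with $UF_{\rm hcdc}T=P_{\rm hcdc}$. They are real if $F$ and $P$ are.

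The matrix $W=\Lambda^{-1}T\Lambda$ is a unimodular polynomial. The polynomial $UFW$ has column degrees $d$, the required highest coefficients, and the splitting $UDW+USW$. Its Markov parameters are $U\mathbf s_kU^*$, and $G$ is replaced by $UGU^*$. So it is of Hurwitz type and has the spectral type of $F$.
\end{proof}

We next eliminate the signs in the monic case. Call a list of elementary divisors \emph{stable} if its eigenvalues lie in the open left half-plane, and \emph{self-conjugate} if it is invariant under complex conjugation. Both properties are necessary for Hurwitz type. Let $o_i$ be the number of elementary divisors of odd degree at the real eigenvalue $t_i$, for $i=1,\ldots,h$.

\begin{theorem}\label{ThmMonic}
A stable self-conjugate list of elementary divisors of total degree $np\ge1$ belongs to a monic $p\times p$ Hurwitz-type polynomial of degree $n$ if and only if no eigenvalue has more than $p$ elementary divisors and
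\begin{equation}\label{Polygon}
\sum_{i\in I}(p-o_i)+\sum_{i\notin I}o_i\ge p\qquad\text{for all }I\subseteq\{1,\ldots,h\}\text{ with }|I|\not\equiv n\pmod2.
\end{equation}
In this case the polynomial can be chosen real.
\end{theorem}

\begin{proof}
Let $d=(n,\ldots,n)$. A column reduced polynomial with these column degrees is made monic by a constant right factor, which does not change $Z$. So we must decide whether signs can be chosen such that $e$ is defined and $d\preceq e$.

Put $q=0$ for even $n$ and $q=p$ for odd $n$. A constant $p$-tuple is majorized by every $p$-tuple with the same sum. Hence, by \eqref{TwoMaj} and Proposition \ref{ProIndices}(i), $d\preceq e$ holds if and only if $e$ has at most $p$ nonzero entries and exactly $q$ odd ones.

The sequence $e^{(0)}$ has at most $p$ nonzero entries if and only if no nonreal eigenvalue has more than $p$ elementary divisors. Suppose that $e^{(i-1)}$ has at most $p$ nonzero entries, of which $q_{i-1}$ are odd. The first column of $\Y_{t_i}$ can be inserted within the first $p$ entries if and only if
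\[
c_1^-\le q_{i-1},\qquad c_1^+\le p-q_{i-1}.
\]
The later columns then fit as well, because $c_{r+1}^{-\eta}\le c_r^\eta$. In particular, $\Y_{t_i}$ must have at most $p$ rows, which we assume from now on.

Suppose that $a$ rows of odd length begin with $+$ and $b=o_i-a$ begin with $-$. Then $q_i=q_{i-1}+a-b$. The rows of even length can be given suitable signs if and only if $a\le p-q_{i-1}$ and $b\le q_{i-1}$. So the possible transitions are given by
\begin{equation}\label{Triangle}
|q_i-o_i|\le q_{i-1}\le\min\{q_i+o_i,\ 2p-q_i-o_i\},\qquad q_i\equiv q_{i-1}+o_i\pmod2.
\end{equation}
We have to pass from $q_0=0$ to $q_h=q$.

Define $\alpha_0=0$, $\beta_0=\infty$ and
\[
\alpha_i=\min\{\alpha_{i-1}+o_i,\ \beta_{i-1}+p-o_i\},\qquad
\beta_i=\min\{\beta_{i-1}+o_i,\ \alpha_{i-1}+p-o_i\}.
\]
Then $\alpha_h$ and $\beta_h$ are the minima of the left-hand side of \eqref{Polygon} over the sets $I$ of even and of odd size. By induction, $\alpha_i+\beta_i\ge p$, and $\alpha_i$ and $p-\beta_i$ (when finite) have the parity of $o_1+\cdots+o_i$. We claim that the attainable values of $q_i$ are the integers of this parity in $[0,p]\cap[p-\beta_i,\alpha_i]$.

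This is clear for $i=0$. For $q_i\in[0,p]$ of the right parity, \eqref{Triangle} confines $q_{i-1}$ to a nonempty subinterval of $[0,p]$ whose endpoints have the parity of $o_1+\cdots+o_{i-1}$. That interval meets $[p-\beta_{i-1},\alpha_{i-1}]$ if and only if
\[
|q_i-o_i|\le\alpha_{i-1}\qquad\text{and}\qquad p-\beta_{i-1}\le\min\{q_i+o_i,\ 2p-q_i-o_i\}.
\]
These inequalities say that $p-\beta_i\le q_i\le\alpha_i$, which proves the claim.

Finally, $\sum_io_i\equiv np\equiv q\pmod2$. So $q_h=q$ is attainable if and only if $\beta_h\ge p$ for even $n$, or $\alpha_h\ge p$ for odd $n$. This is \eqref{Polygon}.
\end{proof}

The inequalities \eqref{Polygon} have the same form as the conditions for a product of conjugacy classes in $SU(2)$ to contain a central element \cite{Bis}.

Consider now a Hurwitz stable $p\times p$ polynomial $L(\lambda)=M_2\lambda^2+M_1\lambda+M_0$ with Hermitian coefficients and $M_2$ positive definite. We take its sign characteristic to be that of the pair of $\lambda L(\lambda)^{-1}$. This differs from the usual one only by the normalization of the signs.

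\begin{corollary}\label{CorQuadratic}
Every such $L$ has the same elementary divisors and sign characteristic as a $p\times p$ quadratic polynomial with three real positive definite coefficients. A stable self-conjugate list of total degree $2p$ belongs to such a polynomial if and only if no real eigenvalue carries more than half of all the real elementary divisors of odd degree.
\end{corollary}

\begin{proof}
As $L(t)$ is nonsingular for $t\ge0$, the matrix $M_0$ is positive definite. Define $(A,H)$ by
\[
H(\lambda I-A)=\begin{bmatrix}\lambda M_2+M_1&I\\ I&-\lambda M_0^{-1}\end{bmatrix}.
\]
The $(1,1)$ block of the inverse of this pencil is $\lambda L(\lambda)^{-1}$. Since $\lambda I$ and $L$ are coprime, this realization is minimal, and $(A,H)$ is the pair of $\lambda L^{-1}$. We have $\pi(H)=p$. Also $\pi(H(tI-A))\ge p$ for all real $t$: for $t<0$ use the $(2,2)$ block, and for $t\ge0$ use Lemma \ref{LemInertia}. These are all the nontrivial conditions in Theorem \ref{ThmMain}(ii) for $d=(2,\ldots,2)$. So $(A,H)$ is the spectral type of a real monic Hurwitz-type quadratic $F$.

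For any such $F$, Proposition \ref{ProLossless} gives $\mathbf s_0=B^TB$ and $\mathbf s_1=(JB)^TJB$ with $[B,JB]$ nonsingular. Hence
\[
\widetilde L(\lambda)=F(\lambda)\mathbf s_0^{-1}=\mathbf s_0^{-1}\lambda^2+I\lambda+\mathbf s_0^{-1}\mathbf s_1\mathbf s_0^{-1}
\]
has positive definite coefficients, and $\lambda\widetilde L^{-1}=SF^{-1}$. This proves the first statement, and reduces the second to Theorem \ref{ThmMonic} with $n=2$.

For $|I|=1$, condition \eqref{Polygon} is the stated one. For $|I|\ge3$ it follows from $\sum_io_i\le2p$. If the stated condition holds and $t_i$ has $g$ elementary divisors, then $2p\ge o_i+2(g-o_i)+\sum_{r\ne i}o_r\ge2g$. For nonreal eigenvalues the bound $g\le p$ is automatic.
\end{proof}

We close with two examples.

\begin{example}
The third-order differential-algebraic system in \cite[Example 4.15]{NHZ} has column degrees $(3,3,2)$ and a nonsingular input matrix. Suppose that all eight closed-loop eigenvalues are to be placed at $-1$. Rosenbrock's theorem allows as Jordan block sizes all ten partitions of $8$ into at most three parts.

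For a single real eigenvalue, \ref{step2} is defined only if every row begins with $+$, and then $e$ is the list of block sizes. By Corollary \ref{CorFeedback}, the Markov parameters can be made Hermitian precisely for
\[
(7,1),\quad(5,3),\quad(6,1,1),\quad(5,2,1),\quad(4,3,1),\quad(3,3,2).
\]
The sizes $(8)$, $(6,2)$, $(4,4)$ and $(4,2,2)$ are excluded.
\end{example}

\begin{example}\label{ExNondiagonal}
Let $\Y_{-9}$ have the rows $(4,+)$ and $(1,+)$, let $\Y_{-1}$ have the row $(3,-)$, and let there be no other eigenvalues. Inserting the seven columns gives
\[
(1,1)\to(2,1)\to(3,1)\to(4,1)\to(4,2)\to(5,2)\to(6,2).
\]
Up to order and zero entries, the admissible column degrees are thus $(6,2)$, $(4,4)$, $(4,2,2)$ and $(2,2,2,2)$. A diagonal $2\times2$ polynomial with these elementary divisors has column degrees $(7,1)$ or $(4,4)$. So the extremal degrees $(6,2)$ require a nondiagonal polynomial.

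Here one can be written down. With $\Delta(\lambda)=(\lambda+1)^3(\lambda+9)^3$, put
\[
F(\lambda)=(\lambda+9)\begin{bmatrix}\dfrac{\Delta(\lambda)-\Delta(3)}{3-\lambda}&8(\lambda+3)\\[3mm]8\,\dfrac{\Delta(\lambda)-\Delta(-3)}{\lambda+3}&\lambda-3\end{bmatrix}.
\]
Since $\Delta(3)=-64\Delta(-3)$, we have $\det F=-65(\lambda+9)^2\Delta$. So $F$ is column reduced, with invariant polynomials $\lambda+9$ and $(\lambda+9)^4(\lambda+1)^3$. Its columns $g_1,g_2$ satisfy
\[
g_2(-\lambda)^Tg_1(\lambda)=8(81-\lambda^2)\big(\Delta(-3)-\Delta(3)\big).
\]
The odd part of the left-hand side is $(D^TS)_{21}-(D^TS)_{12}$, and it vanishes. Hence $SD^{-1}$ is symmetric and $F$ is of Hurwitz type. Its signs are the prescribed ones, since the rows at the smallest real eigenvalue must begin with $+$ and $\pi(H)=\nu(H)$.
\end{example}

\appendix

\section{Exchanges of rows}\label{SecApp}

We prove Lemma \ref{LemExchange} by a periodic form of the argument for Zelevinsky's multisegments \cite{Zel}. Represent a row $(m,\varepsilon)$ by all integer intervals $[i,j]$ with $j-i+1=m$ and $(-1)^i=\varepsilon$. For $i\le j$, the number of intervals of $\Y$ that contain $[i,j]$ is $\rho_{j-i}^{(-1)^i}(\Y)$. Let $\delta(i,j)$ be this number minus the corresponding number for $\X$. Then
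\[
\delta\ge0,\qquad\delta(i,i)=0,\qquad\delta(i+2,j+2)=\delta(i,j).
\]
For $i<i'\le j'<j$, inclusion and exclusion shows that
\begin{equation}\label{InclExcl}
\delta(i',j')-\delta(i,j')-\delta(i',j)+\delta(i,j)
\end{equation}
is the number of intervals $[b,c]$ of $\Y$ with $i<b\le i'$ and $j'\le c<j$, minus the number of such intervals of $\X$. In particular, $\delta=0$ implies $\X=\Y$. It therefore suffices to find, when $\delta\ne0$, an exchange \eqref{Exchange} in $\Y$ that decreases $\delta$ and keeps it nonnegative.

Choose $[a,z]$ of maximal length with $\delta(a,z)>0$. By \eqref{InclExcl} it is an interval of $\Y$. Let $b_0$ be the least integer in $(a,z]$ with $\delta(b_0,z)=0$. Let $c_0$ be the largest integer in $[b_0-1,z)$ such that $\delta(i,c_0)=0$ for some $i\in[a,b_0)$. Both exist because $\delta$ vanishes on the diagonal. Then $\delta>0$ on $[a,b_0)\times(c_0,z]$.

If $c_0=b_0-1$, let $[b,c]$ be the empty interval $[b_0,c_0]$. Otherwise \eqref{InclExcl} is positive for the above $i$ and $(i',j',j)=(b_0,c_0,z)$. So $\Y$ has an interval $[b,c]$ with $a<b\le b_0$ and $c_0\le c<z$. In both cases $\delta>0$ on the rectangle
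\[
R=[a,b)\times(c,z],\qquad\text{with sides}\quad s=b-a,\quad r=z-c.
\]

If $s\ge3$ and $r\ge2$, replace $[b,c]$ by $[b-2,c-2]$, which represents the same row. Each point of the new rectangle either lies in $R$ or is moved into $R$ by adding $(2,2)$. So $\delta$ is positive on the new rectangle too. Repeating this, we reach $s\le2$ or $r=1$. Then the translates of $R$ by multiples of $(2,2)$ are disjoint.

Now replace the rows represented by $[a,z]$ and $[b,c]$ with those represented by $[a,c]$ and $[b,z]$. This is \eqref{Exchange} with $m=c-b+1$ and $\varepsilon=(-1)^a$. It lowers $\delta$ by $1$ on the translates of $R$ and changes it nowhere else. \qed

\end{document}
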